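\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tp}{\tilde{p}}

\title{\bf Estimating Causal Excursion Effects with Binary Outcomes and Almost as Many Moderators as Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Micro-randomized trials record many features of an individual's context, any of which may moderate the effect of a mobile health intervention. For binary outcomes, Qian, Yoo, Klasnja, Almirall and Murphy gave an estimator of the causal excursion effect that is asymptotically normal under an arbitrary working outcome model, provided the number $p$ of moderators is fixed. We show that its bias can match its standard error once $p$ is of order $\sqrt n$, where $n$ is the number of individuals. We then construct an estimator that has the same robustness and the same asymptotic variance, and that gives valid confidence intervals for linear contrasts whenever $p=o(N)$. Here $N$ is the effective sample size: with $T$ time points it ranges from $n$, under arbitrary dependence within individuals, to order $nT$, under weak dependence. No sparsity is assumed, the moderators have an unknown sub-Gaussian distribution, and no logarithmic factor is lost. The estimator differs from its linear approximation by $O_P(\sqrt p/N)$. We prove that no estimator can improve either this order or the condition $p=o(N)$.
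\end{abstract}

\section{Introduction}\label{sec:intro}

A mobile health intervention may help in one context and not in another. The micro-randomized trial (MRT) is designed to detect such differences. Treatment is randomized many times for each participant, with known probabilities, and sensors and self-reports describe the context of every randomization \citep{klasnja2015}. The usual estimand is the causal excursion effect. It compares the near-term outcomes with and without treatment, given moderators chosen by the analyst, and averages over the rest of the history.

For binary outcomes, \citet{qian2021} modeled this effect on the log relative risk scale as $S_t^\top\beta$, where $S_t\in\RR^p$ is the vector of moderators. Their main result (Theorem 3 in the arXiv version) concerns the estimator of the marginal excursion effect, EMEE. It states that EMEE is asymptotically normal, with a variance that can be estimated consistently, whether or not the working model for the outcome is correct. In that theorem $p$ and the number $T$ of time points stay fixed while the number $n$ of individuals grows. Many MRTs have small $n$, large $T$ and a long list of candidate moderators, so it is natural to ask how large $p$ can be.

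This paper answers the question in terms of an effective sample size $N$ between $n$ and $nT$. Our first contribution is an estimator for which the conclusions of the theorem of \citet{qian2021} hold, for linear contrasts, whenever $p/N\to0$ (Theorem \ref{thm:main}). In particular $p$ may far exceed $n$. The estimator remains $\sqrt N$-consistent when $p$ is a small constant multiple of $N$. EMEE itself can fail at $p\asymp\sqrt N$ (Theorem \ref{thm:emee}).

Our second contribution is a set of matching lower bounds (Theorem \ref{thm:lower}). If $p/N$ does not tend to zero, no estimator has the classical normal limit throughout the model. Moreover, no estimator has a linear expansion whose remainder is of smaller order than ours.

\section{Preliminaries}\label{sec:prelim}

\subsection{Micro-randomized trials with many moderators}

The BariFit trial analyzed by \citet{qian2021} followed 45 participants for 112 days. An effect model with seven terms already has $p^2>n$, although the trial has about five thousand participant-days. Which of these two sample sizes is relevant depends on how strongly one participant's records depend on each other. A theory for such trials should therefore let $p$ and $T$ grow and should account for this dependence. It should also allow many moderators to have small nonzero effects, so we do not assume that $\beta$ is sparse.

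\subsection{Related literature and our contribution}

Weighted and centered estimating equations for MRTs were introduced by \citet{boruvka2018}. Since \citet{qian2021}, the precision of EMEE has been improved by per-decision weights \citep{bao2025} and by machine learning of the nuisance functions with optimized weights \citep{cheng2026}; see also \citet{shi2025}. \citet{linqian2026} treat categorical treatments. These papers keep the dimension of the effect model fixed. \citet{bakshi2024} start from many moderators and give selective inference in a smaller model chosen from the data. Our target is a contrast in the full model.

For general estimating equations, the barrier at $p\asymp\sqrt n$ goes back to \citet{portnoy1988}. \citet{lin2024} show that it is typical, and that the jackknife moves it to $p\asymp n^{2/3}$ up to logarithms. Higher-order corrections go further \citep{robins2008,koltchinskii2026}. The closest result to ours is that of \citet{chang2026}, who use cross-fitted U-statistics of logarithmic order to estimate smooth functionals of a mean. They obtain normal limits for precision matrices and least squares coefficients under $p\log^2(en)=o(n)$. \citet{bonhomme2026} construct higher-order orthogonal moments from expansions indexed by rooted trees. For $p$ proportional to $n$ there are results for logistic regression with Gaussian covariates \citep{sur2019} and for linear models \citep{kong2018,lu2026}.

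From this literature we take the idea of expanding the target around a pilot estimate and estimating each term without bias. What is new is the control of the variance. We compare the U-statistics with the same polynomials evaluated at a complex Gaussian perturbation of the population estimating function. The comparison depends on the data only through a covariance. As a result it applies to the nonlinear equation of EMEE, it loses no logarithm, and it benefits fully from averaging over time.

\section{Definition and assumptions}\label{sec:def}

\subsection{Notation and observed data}

We follow the notation of \citet{qian2021}. At time $t$ we observe covariates $X_t$, which include an availability indicator $I_t$, and then a treatment $A_t\in\{0,1\}$. The history is $H_t=(X_1,A_1,\ldots,A_{t-1},X_t)$. The probability $p_t(H_t)=P(A_t=1\mid H_t)$ is known, and it is zero when $I_t=0$. For $1\le t\le T$, the proximal outcome $Y_{t,\Delta}\in\{0,1\}$ is a function of $H_{t+\Delta}$, where $\Delta\ge1$, and the moderator vector $S_t\in\RR^p$ is a function of $H_t$. The $n$ individuals are independent and identically distributed, and $\PP_n$ is the average over them.

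We write $|\cdot|$ for the Euclidean norm on $\RR^p$ or $\CC^p$, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\Id$ for the identity matrix.

\subsection{Potential outcomes and causal excursion effect}

Let $Y_{t,\Delta}(\bar A_{t-1},a,\bar0)$ be the potential outcome when treatment follows the trial protocol before time $t$, equals $a$ at time $t$, and is withheld at the next $\Delta-1$ times. The model for the causal excursion effect is
\begin{equation}\label{eq:model}
\log\frac{E\{Y_{t,\Delta}(\bar A_{t-1},1,\bar0)\mid S_t,I_t=1\}}{E\{Y_{t,\Delta}(\bar A_{t-1},0,\bar0)\mid S_t,I_t=1\}}=S_t^\top\beta^*,\qquad 1\le t\le T.
\end{equation}

\subsection{Identification of parameters}

\begin{assumption}[Causal conditions]\label{as:causal}
The observed data are the potential outcomes under the assigned treatments; $0<p_t(H_t)<1$ when $I_t=1$; and, given $H_t$, the treatment $A_t$ is independent of all later potential outcomes.
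\end{assumption}

Fix functions $\tp_t=\tp_t(S_t)\in(0,1)$. Put $w_t=0$ if $I_t=0$, and otherwise
\[
w_t=\Big\{\frac{\tp_t}{p_t(H_t)}\Big\}^{A_t}\Big\{\frac{1-\tp_t}{1-p_t(H_t)}\Big\}^{1-A_t}\prod_{j=t+1}^{t+\Delta-1}\frac{\indic(A_j=0)}{1-p_j(H_j)}.
\]
For a working outcome model $\mu=\{\mu_t(H_t)\}_{t\le T}$, define
\begin{equation}\label{eq:psi}
\psi(b,\mu)=\frac1T\sum_{t=1}^Tw_t(A_t-\tp_t)\big\{e^{-A_tS_t^\top b}Y_{t,\Delta}-\mu_t(H_t)\big\}S_t ,
\end{equation}
and let $\psi_i$ denote its value for individual $i$. Under \eqref{eq:model} and Assumption \ref{as:causal},
\begin{equation}\label{eq:unbiased}
E\{w_t(A_t-\tp_t)\mid H_t\}=0,\qquad E\psi(\beta^*,\mu)=0;
\end{equation}
see \citet[Appendices A and C]{qian2021}. By the first identity, $F(b)=E\psi(b,\mu)$ does not depend on $\mu$. Its derivative is $-M(b)$, where
\[
M(b)=\frac1T\sum_{t=1}^TE\big(u_te^{-S_t^\top b}S_tS_t^\top\big),\qquad u_t=w_tA_t(1-\tp_t)Y_{t,\Delta}\ge0 .
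\]
We write $M=M(\beta^*)$ and
\[
\Sigma(\mu)=M^{-1}E\{\psi(\beta^*,\mu)\psi(\beta^*,\mu)^\top\}M^{-1}.
\]
EMEE takes $\mu_t=\exp\{g(H_t)^\top\alpha\}$ for a feature vector $g(H_t)$. It solves $\PP_n\psi(b,\mu)=0$ together with $\PP_n\sum_tw_t(e^{-A_tS_t^\top b}Y_{t,\Delta}-\mu_t)g(H_t)=0$. Since $F$ does not involve $\alpha$, its asymptotic variance in fixed dimension is $\Sigma(\mu)$ at the limiting working model.

\subsection{Regularity conditions and effective sample size}

Let $L\ge2$ be a fixed constant. All other features of the problem, including $p$, $T$, $\Delta$ and the distribution of the data, may vary with $n$. Working models take values in $[0,L]$.

\begin{assumption}[Weights and moderators]\label{as:moments}
We have $|\beta^*|\le L$ and $M(0)\succeq L^{-1}\Id$. For every $t$ and every unit vector $y\in\RR^p$, we have $w_t\le L$ and $E\exp\{(y^\top S_t)^2/L^2\}\le2$.
\end{assumption}

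\begin{assumption}[Dependence within individuals]\label{as:dep}
Let $D_t=(S_t,A_t,w_t,Y_{t,\Delta})$. There is a number $\tau$ with $1\le\tau\le\max(1,T/\Delta)$ such that, for all real functions $h_t$ with $\|h_t(D_t)\|_8<\infty$,
\[
\Big\|\frac1T\sum_{t=1}^T\{h_t(D_t)-Eh_t(D_t)\}\Big\|_4\le L\tau^{-1/2}\max_t\|h_t(D_t)\|_8 .
\]
\end{assumption}

The \emph{effective sample size} is $N=n\tau$. By the triangle inequality, Assumption \ref{as:dep} always holds with $\tau=1$, so all our results apply with $N=n$ under arbitrary dependence. If $(D_t)$ is strongly mixing at a geometric rate, it holds with $\tau=\max(1,T/\Delta)$ and a constant determined by the mixing rate, by Rosenthal's inequality for mixing sequences \citep[Section 1.4]{doukhan1994}. Baseline moderators and persistent differences between individuals generally force $\tau$ to be bounded. The analyst does not need to know $\tau$.

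\section{Bias of EMEE with many moderators}\label{sec:emee}

A sharper analysis of EMEE cannot give the result we want. The next theorem, proved in Appendix \ref{app:emee}, exhibits the barrier of \citet{portnoy1988} and \citet{lin2024} in a trial with no treatment effect and a correct working model.

\begin{theorem}\label{thm:emee}
Let $T=\Delta=1$, $I_1=1$, $p_1=\tp_1=1/3$, $g\equiv1$ and $S_1=(1,\xi^\top)^\top$, with $\xi$ uniform on $\{-1,1\}^{p-1}$. Let the outcome be Bernoulli$(1/2)$ and independent of $(\xi,A_1)$, so that $\beta^*=0$. Suppose $p/\sqrt n\to\gamma\in(0,\infty)$. Then EMEE exists with probability tending to one, and its first coordinate satisfies
\[
\sqrt n\,\hat\beta^{\rm EMEE}_1\to\cN(-3\gamma/4,\ 9/2)\quad\text{in distribution}.
\]
\end{theorem}

The estimating equation is unbiased, but its root is a nonlinear function of the data. The products of an observation with itself that occur in this function create a bias of order $p/n$. The estimator of the next section contains no such products.

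\section{Estimator for the excursion effect with many moderators}\label{sec:main}

Let $f$ be a $\CC^p$-valued map that is holomorphic near $0\in\CC^p$. The equation $x=zf(x)$ has a unique solution as a formal power series in the scalar $z$, which we write as
\begin{equation}\label{eq:series}
x=\sum_{k\ge1}z^kQ_k(f).
\end{equation}
With $f$ and its derivatives evaluated at $0$, the first terms are
\[
Q_1=f,\qquad Q_2=(Df)f,\qquad Q_3=(Df)^2f+\tfrac12D^2f[f,f].
\]
In general $Q_k$ is a homogeneous polynomial of degree $k$, with real coefficients, in the Taylor coefficients of $f$ of order less than $k$. Let $Q_k(f_1,\ldots,f_k)$ be the symmetric $k$-linear form with $Q_k(f,\ldots,f)=Q_k(f)$. If $f_1,\ldots,f_m$ are independent random maps with common mean $\Phi$, then
\begin{equation}\label{eq:U}
U_k=\binom mk^{-1}\sum_{l_1<\cdots<l_k}Q_k(f_{l_1},\ldots,f_{l_k})
\end{equation}
is unbiased for $Q_k(\Phi)$. Setting $z=1$ in \eqref{eq:series} suggests the following estimator of a fixed point of $\Phi$, together with its jackknife variance:
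\begin{equation}\label{eq:xhat}
\hat x=\sum_{k=1}^KU_k,\qquad \hat W=\frac{m-1}m\sum_{l=1}^m(\hat x^{(-l)}-\hat x)(\hat x^{(-l)}-\hat x)^\top .
\end{equation}
Here $\hat x^{(-l)}$ is the same estimator computed from the $m-1$ maps other than $f_l$.

We apply this construction to \eqref{eq:psi}. Lemma \ref{lem:moments} provides constants $0<\lambda\le\Lambda$, depending only on $L$, such that $\lambda\Id\preceq M(b)\preceq\Lambda\Id$ for $|b|\le L$. Put $\delta=\lambda/(5\Lambda)$, choose an integer $K\ge\delta^{-1}\log(nT)$, and let $m=2K$. We take $n$ to be a multiple of $2m$. This requires discarding fewer than $4K$ individuals, a negligible fraction when $K=o(n)$. Split the individuals into two halves and proceed as follows.

\begin{enumerate}
\item On the first half, fit a working model $\hat\mu$ with values in $[0,L]$ by any method. On the same half, compute the pilot estimate $\tilde\beta=b_{n/2}$ from
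\begin{equation}\label{eq:pilot}
b_0=0,\qquad b_i=\Pi\{b_{i-1}+(\lambda i)^{-1}\psi_i(b_{i-1},0)\},
\end{equation}
where $\Pi$ is the projection onto the ball $\{|b|\le L\}$.
\item Divide the second half into $m$ blocks of $s=n/(2m)$ individuals. Let $\bar\psi_l(b)$ be the average of $\psi_i(b,\hat\mu)$ over block $l$, and define
\begin{equation}\label{eq:fl}
f_l(x)=x+\Lambda^{-1}\bar\psi_l(\tilde\beta+x).
\end{equation}
Compute \eqref{eq:xhat}, and set $\hat\beta^{(1)}=\tilde\beta+\hat x$ and $\hat W^{(1)}=\hat W$.
\item Exchange the halves to obtain $\hat\beta^{(2)}$ and $\hat W^{(2)}$. Report
\[
\hat\beta=(\hat\beta^{(1)}+\hat\beta^{(2)})/2,\qquad\hat V=(\hat W^{(1)}+\hat W^{(2)})/4 .
\]
\end{enumerate}

Let $\hat\mu^{[i]}$ be the working model fitted on the half that does not contain individual $i$. For two working models put $d(\mu,\mu')^2=T^{-1}\sum_tE\{\mu_t(H_t)-\mu'_t(H_t)\}^2$, where the expectation is over a new individual. Our main result is proved in Appendices \ref{app:fixed} and \ref{app:main}.

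\begin{theorem}\label{thm:main}
There are constants $c_0,C>0$, depending only on $L$, with the following properties. Let \eqref{eq:model} and Assumptions \ref{as:causal}--\ref{as:dep} hold, and let $p\le c_0N$ and $K\le c_0n$.
\begin{enumerate}
\item[(i)] Define $R$ by
\[
\hat\beta-\beta^*=\frac1n\sum_{i=1}^nM^{-1}\psi_i(\beta^*,\hat\mu^{[i]})+R .
\]
There is an event $\cE$ of probability at least $1-C/n$ such that, for every unit vector $c\in\RR^p$,
\[
E\{\indic_\cE(c^\top R)^2\}\le\frac{Cp}{N^2},\qquad E[\indic_\cE\{c^\top(\hat\beta-\beta^*)\}^2]\le\frac CN .
\]
\item[(ii)] Let $n\to\infty$ and $p/N\to0$. Suppose that both fitted working models satisfy $d(\hat\mu,\mu)\to0$ in probability, for some nonrandom $\mu$ that may depend on $n$. Let $c=c_n$ be unit vectors such that $\tau c^\top\Sigma(\mu)c$ is bounded away from zero. Then
\[
\frac{\sqrt n\,c^\top(\hat\beta-\beta^*)}{\{c^\top\Sigma(\mu)c\}^{1/2}}\to\cN(0,1)\ \text{ in distribution},\qquad
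\frac{n\,c^\top\hat Vc}{c^\top\Sigma(\mu)c}\to1\ \text{ in probability}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By part (ii), Wald intervals based on $\hat\beta$ and $\hat V$ have asymptotically exact coverage. The working model may be wrong, may have any dimension, and may converge arbitrarily slowly; part (i) does not need it to converge at all. The variance $\Sigma(\mu)$ is that of EMEE, so nothing is lost to first order when $p$ is fixed. With the smallest allowed $K$, the only restriction on the length of the trial is that $\log T$ be at most a small multiple of $n$.
\end{remark}

\begin{remark}
For $T=1$, the condition $p=o(n)$ should be compared with $p\ll n^{2/3}$ for the jackknife \citep{lin2024} and $p=o(n/\log^2n)$ for least squares \citep{chang2026}. For mixing data and bounded $\Delta$, it becomes $p=o(nT)$. The sub-Gaussian condition in Assumption \ref{as:moments} is stronger than the moment conditions that \citet{qian2021} use for fixed $p$. In fixed dimension it holds for all bounded moderators.
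\end{remark}

\begin{remark}\label{rem:compute}
The estimator can be computed in polynomial time by a recursion over subsets of blocks, in the spirit of color coding \citep{alon1995}. For nonempty $B\subset\{1,\ldots,m\}$, let $x_B=|B|!\,Q_{|B|}(f_l:l\in B)$. This is the coefficient of $\prod_{l\in B}z_l$ in the formal solution of $x=\sum_lz_lf_l(x)$. Let $\eta_{it}(B)$ be the corresponding coefficient of $\exp(-S_{it}^\top x)$. Comparing coefficients gives $x_{\{l\}}=f_l(0)$, $\eta_{it}(\emptyset)=1$, and
\begin{align*}
\eta_{it}(B)&=-\sum_{B'\subset B:\ \min B\in B'}(S_{it}^\top x_{B'})\,\eta_{it}(B\setminus B'),\\
x_B&=\sum_{l\in B}\Big\{x_{B\setminus\{l\}}+\frac1{\Lambda sT}\sum_{i\in\text{block }l}\sum_{t=1}^Tu_{it}e^{-S_{it}^\top\tilde\beta}\eta_{it}(B\setminus\{l\})S_{it}\Big\},\quad|B|\ge2 .
\end{align*}
This yields $\hat x$ and all $\hat x^{(-l)}$ in $O(3^mnTp)$ operations. For the smallest allowed $K$, the factor $3^m$ is a polynomial in $nT$ whose degree depends on $L$.
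\end{remark}

\section{Lower bounds}\label{sec:lower}

Let $p\ge2$, and let $\tau$ be an integer that divides $T$. Let $\mathcal P$ be the set of distributions with $\Delta=1$, $I_t=1$ and $p_t=\tp_t=1/2$ that satisfy \eqref{eq:model} and Assumptions \ref{as:causal}--\ref{as:dep}, where $L$ is any constant above a sufficiently large absolute one. For $P\in\mathcal P$, let $\varphi_P$ be the first coordinate of $M^{-1}\psi(\beta^*,\mu)$ with $\mu\equiv1/2$. Thus $\|\varphi_P\|_2^2$ is the first diagonal entry of $\Sigma(\mu)$. The following theorem is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\check\beta_1$ be any estimator of the first coordinate $\beta_1^*$.
\begin{enumerate}
\item[(i)] For all $n$,
\[
\sup_{P\in\mathcal P}P\Big[|\check\beta_1-\beta_1^*|\ge\tfrac14\min\{1,\sqrt{p-1}/N\}\Big]\ge\tfrac14 .
\]
\item[(ii)] If $p\to\infty$ and $p\le N$, then
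\[
\liminf\ \sup_{P\in\mathcal P}P\Big\{|\check\beta_1-\beta_1^*-\PP_n\varphi_P|\ge\frac{\sqrt p}{5N}\Big\}\ge\tfrac14 .
\]
\item[(iii)] Let $N\to\infty$ and $p/N\to\kappa\in(0,\infty)$. Suppose that $\sqrt n(\check\beta_1-\beta_1^*)/\|\varphi_P\|_2\to\cN(0,\omega)$ in distribution along every sequence of distributions in $\mathcal P$ with $\tau\|\varphi_P\|_2^2\ge1$. Then $\omega\ge1+\kappa/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) shows that the remainder in Theorem \ref{thm:main}(i) has the best possible order. If $p/N$ does not tend to zero, it has a subsequential limit in $(0,\infty]$. A finite limit inflates the variance, by part (iii), and an infinite limit rules out $\sqrt N$-consistency, by part (i). Hence $p=o(N)$ is necessary as well as sufficient for the normal limit in Theorem \ref{thm:main}(ii) to hold throughout the model.
\end{remark}

\section{Discussion}

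The number of moderators that an MRT can support is governed by its effective sample size, and not by the square root of the number of participants. The key step, Theorem \ref{thm:fixed}, is not specific to MRTs. It requires second moments of the estimating function at complex parameter values. The log relative risk model suits this requirement because the exponential function has no singularities. The argument does not cover the logistic function, which has poles.

Several questions remain. We have not determined the largest constant $c_0$ for which $\sqrt N$-consistency is possible, nor the limit law of $\hat\beta$ when $p/N$ has a positive limit. A single $\tau$ is used for all moderators, whereas baseline and time-varying moderators could be given different effective sample sizes. Finally, the tuning constants depend on $L$ and are conservative, so the degree of the polynomial in Remark \ref{rem:compute} can be large. We report no numerical study, and practical use would call for a data-driven choice of $K$ and of the step size.

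\appendix
\section*{Appendix}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Proof of Theorem \ref{thm:emee}}\label{app:emee}

In this appendix the subscript $i$ refers to individuals. Put $\pi=1/3$ and $\epsilon^2=p/n$. Let $\bar Y_a$ be the mean outcome in arm $a$, let $\mathcal C=\{i:A_i=Y_i=1\}$, and let $\bar\xi$ be the mean of $\xi_i$ over $\mathcal C$. Define the convex function
\[
\Gamma(x)=\log\Big(\frac1{|\mathcal C|}\sum_{i\in\mathcal C}e^{\xi_i^\top x}\Big).
\]
Write $b=(b_1,-x^\top)^\top$. The equation for $\alpha$ and the first coordinate of $\PP_n\psi=0$ together say that the residuals $e^{-A_iS_i^\top b}Y_i-e^\alpha$ sum to zero within each arm. The EMEE equations are therefore equivalent to
\begin{equation}\label{eq:emee}
e^\alpha=\bar Y_0,\qquad b_1=\log(\bar Y_1/\bar Y_0)+\Gamma(x),\qquad\nabla\Gamma(x)=V:=\frac{\sum_iv_i\xi_i}{\sum_iv_i},
\end{equation}
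where $v_i=(1-\pi)A_i\bar Y_0+\pi(1-A_i)(Y_i-\bar Y_0)$.

Condition on all $(A_i,Y_i)$. The coordinates of $V$ are independent Rademacher sums, with variance $\sum v_i^2/(\sum v_i)^2=\{1+o_P(1)\}/\{n\pi(1-\pi)\}$. Those of $\bar\xi$ are independent Rademacher sums with variance $1/|\mathcal C|=\{2+o_P(1)\}/(n\pi)$. Such sums have kurtosis at most 3, and $p\to\infty$. Chebyshev's inequality gives
\begin{equation}\label{eq:norms}
|V|^2=\{9/2+o_P(1)\}\epsilon^2,\qquad|\bar\xi|^2=\{6+o_P(1)\}\epsilon^2 .
\end{equation}

Fix $\rho>0$. For $|y|\le\rho$ let $h_y(\xi)=\epsilon^{-2}(e^{\epsilon\xi^\top y}-1-\epsilon\xi^\top y)$. The quantity $|\epsilon\xi^\top y|\le\rho p/\sqrt n$ is bounded. Hence $0\le h_y\le C_\rho(\xi^\top y)^2$, so the $h_y$ are uniformly sub-exponential, and $y\mapsto h_y$ is $C_\rho p$-Lipschitz. Also $Eh_y=\epsilon^{-2}\{\prod_j\cosh(\epsilon y_j)-1\}=|y|^2/2+o(1)$ uniformly. Apply Bernstein's inequality on a $1/n$-net of the ball, which has at most $(1+2\rho n)^p=e^{o(n)}$ points. It shows that the average of $h_y$ over $\mathcal C$ is $|y|^2/2+o_P(1)$ uniformly in $|y|\le\rho$. Since $\epsilon\bar\xi^\top y=O_P(\epsilon^2)$, taking logarithms gives
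\[
\sup_{|y|\le\rho}\big|\epsilon^{-2}\Gamma(\epsilon y)-y^\top\bar\xi/\epsilon-|y|^2/2\big|=o_P(1).
\]
This holds for every $\rho$, and $|V-\bar\xi|/\epsilon=O_P(1)$. By convexity, $\Gamma(x)-V^\top x$ has a minimizer with probability tending to one, and every minimizer satisfies $|\hat x-(V-\bar\xi)|=o_P(\epsilon)$. Substituting and using \eqref{eq:norms},
\[
\Gamma(\hat x)=(|V|^2-|\bar\xi|^2)/2+o_P(\epsilon^2)=\{-3/4+o_P(1)\}\epsilon^2 .
\]
Finally $\sqrt n\epsilon^2\to\gamma$, and $\sqrt n\log(\bar Y_1/\bar Y_0)\to\cN(0,9/2)$ by the delta method. The theorem follows from \eqref{eq:emee}. \qed

\section{Estimation of the fixed point of a holomorphic map}\label{app:fixed}

Let $\cA$ be the space of holomorphic maps from $\{x\in\CC^p:|x|<3\}$ to $\CC^p$, with norm $\|f\|=\sup_{|x|\le1}|f(x)|$. The derivative of $Q_k$ at $f$ in the direction $h$ is $DQ_k(f)[h]=kQ_k(h,f,\ldots,f)$.

\begin{lemma}\label{lem:cauchy}
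Let $f,g,h\in\cA$ and $\delta>0$. For every $k\ge1$,
\begin{align}
|Q_k(f)|&\le\|f\|^k,\label{eq:c0}\\
|DQ_k(f)[h]|&\le\delta^{-1}(\|f\|+\delta)^k\|h\|,\label{eq:c1}\\
|DQ_k(f+g)[h]-DQ_k(f)[h]|&\le4\delta^{-2}(\|f\|+\|g\|+\delta)^k\|g\|\,\|h\|.\label{eq:c2}
\end{align}
If $\|f\|<1$, then $x_f=\sum_kQ_k(f)$ satisfies $|x_f|<1$ and $f(x_f)=x_f$. In that case $\Id-Df(x_f)$ is invertible, and
\begin{equation}\label{eq:c3}
\sum_{k\ge1}DQ_k(f)[h]=\{\Id-Df(x_f)\}^{-1}h(x_f).
\end{equation}
\end{lemma}

\begin{proof}
Put $x_0(z)=0$ and $x_{j+1}(z)=zf\{x_j(z)\}$. By induction, $x_j$ is holomorphic on $|z|<1/\|f\|$, satisfies $|x_j(z)|\le|z|\,\|f\|<1$ there, and agrees with \eqref{eq:series} through order $j$. Cauchy's inequality bounds its $k$th Taylor coefficient by $\|f\|^k$. Taking $j\ge k$ gives \eqref{eq:c0}.

For \eqref{eq:c1}, apply Cauchy's inequality to $z\mapsto Q_k(f+zh)$ on $|z|=\delta/\|h\|$. For \eqref{eq:c2}, apply it to the mixed derivative of $(z_1,z_2)\mapsto Q_k(f+\theta g+z_1g+z_2h)$ on $|z_1|=\delta/(2\|g\|)$, $|z_2|=\delta/(2\|h\|)$, and integrate over $\theta\in[0,1]$.

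If $\|f\|<1$, the bound on the coefficients and dominated convergence give $x_j(1)\to x_f$. Hence $|x_f|\le\|f\|$ and $f(x_f)=x_f$. The same holds for $f+zh$ when $|z|$ is small, and the series for $x_{f+zh}$ converges uniformly in such $z$. Differentiating the fixed point equation at $z=0$ gives $\{\Id-Df(x_f)\}\sum_kDQ_k(f)[h]=h(x_f)$. Taking $h$ constant shows that $\Id-Df(x_f)$ is onto, and \eqref{eq:c3} follows.
\end{proof}

A standard complex Gaussian variable has independent $\cN(0,1/2)$ real and imaginary parts.

\begin{lemma}\label{lem:gauss}
Let $g_1,\ldots,g_J\in\cA$ satisfy $\sum_\alpha|y^\top g_\alpha(x)|^2\le\sigma^2$ for all complex $|y|\le1$ and $|x|<3$. Then $\|\sum_\alpha z_\alpha g_\alpha\|\le\sigma|z|$ for all $z\in\CC^J$. If $Z_1,\ldots,Z_J$ are independent standard complex Gaussian variables and $G=\sum_\alpha Z_\alpha g_\alpha$, then
\[
(E\|G\|^q)^{1/q}\le C_0\sigma\sqrt{p+q}\qquad(q\ge1),
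\]
where $C_0\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
The first claim is the Cauchy--Schwarz inequality. Let $v(y,x)=(y^\top g_\alpha(x))_\alpha\in\CC^J$. This vector is linear in $y$ and holomorphic in $x$, with $|v(y,x)|\le\sigma|y|$. By Cauchy's inequality on discs of radius one,
\[
|v(y,x)-v(y',x')|\le\sigma(|y-y'|+|x-x'|)
\]
whenever $x,x',y,y'$ lie in the closed unit ball. Now $\|G\|$ is the supremum of the centered real Gaussian process $\mathrm{Re}\{y^\top G(x)\}$ over $|x|,|y|\le1$. Its increments have variance $|v(y,x)-v(y',x')|^2/2\le\sigma^2(|y-y'|^2+|x-x'|^2)$. The right side is the variance of the increments of $\sigma\langle(y,x),\zeta\rangle$, where $(y,x)$ is viewed in $\RR^{4p}$ and $\zeta\sim\cN(0,\Id_{4p})$. By the Sudakov--Fernique inequality, the process with smaller increments has the smaller expected supremum \citep[Theorem 7.2.11]{vershynin2018}. Thus $E\|G\|\le2\sigma\sqrt{2p}$. By the first claim, $\|G\|$ is a $\sigma$-Lipschitz function of $Z$. Gaussian concentration \citep[Theorem 5.2.2]{vershynin2018} bounds the $L^q$ norm of $\|G\|-E\|G\|$ by an absolute multiple of $\sigma\sqrt q$.
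\end{proof}

\begin{theorem}\label{thm:fixed}
Let $f_1,\ldots,f_m$ be independent, identically distributed random maps in $\cA$ with real Taylor coefficients and mean $\Phi\in\cA$. Let $m\ge2K$ and $0<\delta<1/3$. Suppose that
\begin{equation}\label{eq:hyp}
\|\Phi\|\le1-3\delta,\qquad\sup_{|y|\le1,\,|x|<3}E|y^\top(f_1-\Phi)(x)|^2\le\frac{m\sigma^2}2,\qquad C_0\sigma\sqrt{p+2K+2}\le\delta,
\end{equation}
where $x$ and $y$ are complex. For a unit vector $c\in\RR^p$, put
\[
\ell_l=c^\top\{\Id-D\Phi(x_\Phi)\}^{-1}\{f_l(x_\Phi)-x_\Phi\},\qquad\bar\ell=\frac1m\sum_l\ell_l,\qquad s_\ell^2=\frac{\sum_l(\ell_l-\bar\ell)^2}{m(m-1)}.
\]
Then the statistics \eqref{eq:xhat} satisfy
\[
\|c^\top(\hat x-x_\Phi)-\bar\ell\|_2+\|(c^\top\hat Wc)^{1/2}-s_\ell\|_2\le C_\delta\{\sigma^2\sqrt p+(1-\delta)^K\},
\]
where $C_\delta$ depends only on $\delta$.
\end{theorem}

\begin{proof}
By Cauchy's integral formula, Fubini's theorem and \eqref{eq:hyp}, the Taylor coefficients of $f_1-\Phi$ are centered and square integrable. For the same reason, if $\varepsilon$ is square integrable, then $E\{\varepsilon(f_1-\Phi)\}$ belongs to $\cA$, and its Taylor coefficients can be computed under the expectation.

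\emph{Step 1: Hoeffding decomposition.} The Taylor coefficients of $f_1-\Phi$ of order less than $K$ span a finite-dimensional subspace of real $L^2$. Let $\varepsilon_{11},\ldots,\varepsilon_{1J}$ be an orthonormal basis of it, and let $\varepsilon_{l\alpha}$ be the corresponding variables for $f_l$. They have mean zero. Define
\[
g_\alpha=(2/m)^{1/2}E\{\varepsilon_{1\alpha}(f_1-\Phi)\}\in\cA .
\]
By Bessel's inequality and \eqref{eq:hyp}, the $g_\alpha$ satisfy the hypothesis of Lemma \ref{lem:gauss}. The maps $f_l$ and $\Phi+(m/2)^{1/2}\sum_\alpha\varepsilon_{l\alpha}g_\alpha$ have almost surely the same Taylor coefficients of order less than $K$, so we may substitute one for the other in $U_k$ for $k\le K$.

Fix such a $k$. For $0\le j\le k$, define the real symmetric array
\[
a_j(\alpha_1,\ldots,\alpha_j)=\binom kj\,c^\top Q_k(g_{\alpha_1},\ldots,g_{\alpha_j},\Phi,\ldots,\Phi),
\]
and let $|a_j|^2$ be the sum of its squared entries. By multilinearity, $c^\top U_k=\sum_{j=0}^kU_{kj}$, where
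\[
U_{kj}=\Big(\frac m2\Big)^{j/2}\binom mj^{-1}\sum_{l_1<\cdots<l_j}\ \sum_{\alpha_1,\ldots,\alpha_j}a_j(\alpha_1,\ldots,\alpha_j)\,\varepsilon_{l_1\alpha_1}\cdots\varepsilon_{l_j\alpha_j}.
\]
The products in these sums, over all $j$, form an orthonormal family. Since $j\le m/2$,
\begin{equation}\label{eq:varU}
EU_{kj}^2=(m/2)^j\binom mj^{-1}|a_j|^2\le j!\,|a_j|^2 .
\end{equation}

\emph{Step 2: comparison with a Gaussian perturbation.} Consider the polynomial
\[
q(z)=c^\top Q_k\Big(\Phi+\sum_\alpha z_\alpha g_\alpha\Big)=\sum_{j=0}^k\ \sum_{\alpha_1,\ldots,\alpha_j}a_j(\alpha_1,\ldots,\alpha_j)\,z_{\alpha_1}\cdots z_{\alpha_j},\qquad z\in\CC^J .
\]
Let $Z$ and $G$ be as in Lemma \ref{lem:gauss}. By rotation invariance, distinct monomials $Z^\nu$ are orthogonal, and $E|Z^\nu|^2=\prod_\alpha\nu_\alpha!$ \citep{bargmann1961}. A homogeneous polynomial of degree $j$ in $Z$ with symmetric coefficient array $a$ therefore has second absolute moment $j!\,|a|^2$. The part of $\partial q/\partial z_\alpha$ of degree $j-1$ has coefficient array $j\,a_j(\alpha,\cdot)$. Summing over $\alpha$ and using \eqref{eq:varU},
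\begin{equation}\label{eq:compare}
\sum_{j=2}^kj\,EU_{kj}^2\le\sum_{j=2}^kj\cdot j!\,|a_j|^2=E|\nabla q(Z)-\nabla q(0)|^2 .
\end{equation}
By \eqref{eq:c2} and the first claim of Lemma \ref{lem:gauss},
\begin{align*}
|\nabla q(Z)-\nabla q(0)|&=\sup_{|z|\le1}\Big|c^\top\{DQ_k(\Phi+G)-DQ_k(\Phi)\}\Big[\sum_\alpha z_\alpha g_\alpha\Big]\Big|\\
&\le4\sigma\delta^{-2}(1-2\delta+\|G\|)^k\|G\| .
\end{align*}
The $L^{2k+2}$ norm of $\|G\|$ is at most $C_0\sigma\sqrt{p+2k+2}\le\delta$. Hence the $L^{2k+2}$ norm of $1-2\delta+\|G\|$ is at most $1-\delta$. H\"older's inequality and \eqref{eq:compare} now give
\begin{equation}\label{eq:key}
\sum_{k=1}^K\Big(\sum_{j=2}^kj\,EU_{kj}^2\Big)^{1/2}\le4C_0\sigma^2\delta^{-2}\sum_{k=1}^K(1-\delta)^k\sqrt{p+2k+2}\le C_\delta\sigma^2\sqrt p .
\end{equation}

\emph{Step 3: the constant and linear terms.} We have $U_{k0}=c^\top Q_k(\Phi)$. By \eqref{eq:c0}, the number $r_0=c^\top x_\Phi-\sum_{k\le K}U_{k0}$ satisfies $|r_0|\le C_\delta(1-\delta)^K$.

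For every $k\ge1$ put $\ell_{kl}=c^\top DQ_k(\Phi)[f_l-\Phi]$. Then $U_{k1}=m^{-1}\sum_l\ell_{kl}$ for $k\le K$, and $\ell_l=\sum_{k\ge1}\ell_{kl}$ by \eqref{eq:c3}. If $\|\varepsilon\|_2\le1$, the map $E\{\varepsilon(f_l-\Phi)\}$ has norm at most $\sigma\sqrt m$, by \eqref{eq:hyp}. Applying \eqref{eq:c1} to this map and taking the supremum over $\varepsilon$ gives
\[
\|\ell_{kl}\|_2\le\delta^{-1}(1-2\delta)^k\sigma\sqrt m .
\]
The variables $r_l=\sum_{k>K}\ell_{kl}$, $1\le l\le m$, are thus independent, identically distributed and centered. Since $\sigma\le1$, their mean $\bar r$ satisfies $\|\bar r\|_2\le C_\delta(1-\delta)^K$. Now
\begin{equation}\label{eq:decomp}
c^\top(\hat x-x_\Phi)=\bar\ell-r_0-\bar r+\sum_{k=1}^K\sum_{j=2}^kU_{kj},
\end{equation}
and the bound on the first norm in the theorem follows from \eqref{eq:key}.

\emph{Step 4: the jackknife.} For a U-statistic $U$ with leave-one-out values $U^{(-l)}$, whose average is $U$, put $\mathcal J(U)^2=m^{-1}(m-1)\sum_l(U^{(-l)}-U)^2$. Then $\mathcal J$ is a seminorm of the vector of leave-one-out values, and it vanishes on constants. Decomposition \eqref{eq:decomp} also holds for $\hat x^{(-l)}$, with every average restricted to indices other than $l$. Since $\mathcal J(c^\top\hat x)^2=c^\top\hat Wc$ and $\mathcal J(\bar\ell)=s_\ell$,
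\[
|(c^\top\hat Wc)^{1/2}-s_\ell|\le\mathcal J(\bar r)+\sum_{k=1}^K\mathcal J\Big(\sum_{j=2}^kU_{kj}\Big).
\]
Here $E\mathcal J(\bar r)^2=E\bar r^2$. For the other terms we use the calculation of \citet{efron1981}. The statistic $U_{kj}$ is the average of $\binom mj$ orthogonal terms of equal variance, and $U_{kj}^{(-l)}$ is the average of $\binom{m-1}j$ of them. So $E(U_{kj}^{(-l)}-U_{kj})^2=j(m-j)^{-1}EU_{kj}^2$. Different values of $j$ are orthogonal, and therefore
\[
E\mathcal J\Big(\sum_{j=2}^kU_{kj}\Big)^2=\sum_{j=2}^k\frac{(m-1)j}{m-j}EU_{kj}^2\le2\sum_{j=2}^kj\,EU_{kj}^2 .
\]
A second use of \eqref{eq:key} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In this appendix \eqref{eq:model} and Assumptions \ref{as:causal}--\ref{as:dep} are in force, and $C$ denotes constants that depend only on $L$.

\begin{lemma}\label{lem:moments}
Let $\mu,\mu'$ be nonrandom working models, and let $b,y\in\CC^p$ with $|b|\le L+2$ and $|y|\le1$.
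\begin{enumerate}
\item[(a)] $F$ is entire, and $|F(\beta^*+h)+Mh|\le C_1|h|^2$ for complex $|h|\le1$, where $C_1$ depends only on $L$.
\item[(b)] There are $0<\lambda\le\Lambda$, depending only on $L$, with $\lambda\Id\preceq M(b)\preceq\Lambda\Id$ for real $|b|\le L$. The only real zero of $F$ is $\beta^*$.
\item[(c)] $\|y^\top\{\psi(b,\mu)-F(b)\}\|_4\le C\tau^{-1/2}$.
\item[(d)] $\|y^\top\{\psi(b,\mu)-\psi(b,\mu')\}\|_2^2\le C\,d(\mu,\mu')/\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For real $x\ne0$ we have $x^\top S_t\le(x^\top S_t)^2/(L|x|)^2+L^2|x|^2/4$, so $Ee^{x^\top S_t}\le2e^{L^2|x|^2/4}$. It follows that $F$ is entire. It also follows that each fixed moment of $|y^\top S_t|$ and of $|e^{-S_t^\top b}|=e^{-S_t^\top\mathrm{Re}\,b}$ is at most $C$.

(a) By H\"older's inequality, $|F(b)|\le C$ for $|b|\le L+2$. Apply Cauchy's inequality to $z\mapsto F(\beta^*+zh/|h|)$ on $|z|\le2$, and use $F(\beta^*)=0$.

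(b) H\"older's inequality gives $\Lambda$. For real unit $y$, the Cauchy--Schwarz inequality gives $L^{-2}\le\{y^\top M(0)y\}^2\le\{y^\top M(b)y\}\{y^\top M(-b)y\}$. So we may take $\lambda=1/(L^2\Lambda)$. The same inequality shows that $M(b)$ is positive definite for every real $b$. Hence $(b-\beta^*)^\top F(b)<0$ for real $b\ne\beta^*$.

(c), (d) The summands of $y^\top\psi(b,0)$ are functions of $D_t$ with $L^8$ norm at most $C$. Assumption \ref{as:dep}, applied to their real and imaginary parts, proves (c) for $\mu=0$. Next,
\[
y^\top\{\psi(b,\mu')-\psi(b,\mu)\}=\frac1T\sum_t\chi_t,\qquad\chi_t=w_t(A_t-\tp_t)(\mu_t-\mu_t')\,y^\top S_t .
\]
By \eqref{eq:unbiased}, $E(\chi_t\mid H_t)=0$, and $\chi_t$ is a function of $H_{t+\Delta}$. So the $\chi_t$ form a martingale difference sequence within each of the $\min(\Delta,T)$ nonempty residue classes modulo $\Delta$. For $q\in\{2,4\}$, the inequalities of Burkholder and Minkowski bound the $L^q$ norm of the sum over a class by $C(\sum\|\chi_t\|_q^2)^{1/2}$. Summing over classes with the Cauchy--Schwarz inequality, and using $\tau\le T/\min(\Delta,T)$,
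\[
\Big\|\frac1T\sum_t\chi_t\Big\|_q^2\le\frac C\tau\cdot\frac1T\sum_t\|\chi_t\|_q^2 .
\]
Taking $q=4$ and $\mu'=0$ completes (c). For (d) take $q=2$ and note that $\|\chi_t\|_2^2\le C\|y^\top S_t\|_4^2\|\mu_t-\mu'_t\|_2$, because $|\mu_t-\mu_t'|\le L$.
\end{proof}

The next lemma uses the standard recursion for projected stochastic gradient descent; see \citet{rakhlin2012}.

\begin{lemma}\label{lem:pilot}
If $p\le N$, then $|\tilde\beta-\beta^*|^2\le C(1/n+p/N)+R_0$ for a random variable $R_0$ with $ER_0^2\le C/n$.
\end{lemma}

\begin{proof}
Put $\rho_i=|b_i-\beta^*|^2$, $\Psi_i=\psi_i(b_{i-1},0)$ and $\zeta_i=(b_{i-1}-\beta^*)^\top\{\Psi_i-F(b_{i-1})\}$. By Lemma \ref{lem:moments}(b), $(b-\beta^*)^\top F(b)\le-\lambda|b-\beta^*|^2$ for $|b|\le L$. The projection in \eqref{eq:pilot} does not increase the distance to $\beta^*$, so
\[
\rho_i\le(1-2/i)\rho_{i-1}+2\zeta_i/(\lambda i)+|\Psi_i|^2/(\lambda i)^2 .
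\]
Multiply by $i(i-1)$ and sum over $2\le i\le n_0=n/2$ to get
\[
n_0(n_0-1)\rho_{n_0}\le\frac2\lambda\sum_i(i-1)\zeta_i+\frac1{\lambda^2}\sum_i|\Psi_i|^2 .
\]
By Lemma \ref{lem:moments}(c), the $\zeta_i$ are martingale differences with variance at most $C$. The first sum therefore has second moment at most $Cn^3$. Applying the same lemma to each coordinate, and using $|F(b_{i-1})|\le C$, shows that $|\Psi_i|^2$ has conditional $L^2$ norm at most $C(1+p/\tau)$ given the first $i-1$ individuals. So the second sum is at most $Cn(1+p/\tau)$ plus a martingale with second moment at most $Cn(1+p/\tau)^2\le Cn^3$. Divide by $n_0(n_0-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $r=\min\{1/2,\delta\Lambda/(4C_1)\}$, and let $\cE_1$ be the event $|\tilde\beta-\beta^*|\le\delta r$ for the pilot from the first half. We have $p/N\le c_0$ and $1/n\le K/n\le c_0$. If $c_0$ is small, Lemma \ref{lem:pilot} and Chebyshev's inequality give $P(\cE_1)\ge1-C/n$.

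Condition on the first half, and suppose that $\cE_1$ holds. We apply Theorem \ref{thm:fixed} to the rescaled maps
\[
\tilde f_l(x)=r^{-1}f_l(rx)=x+(\Lambda r)^{-1}\bar\psi_l(\tilde\beta+rx),
\]
whose mean is $\Phi(x)=x+(\Lambda r)^{-1}F(\tilde\beta+rx)$. By \eqref{eq:series}, this rescaling divides every $Q_k$, and hence $\hat x$ and each $\hat x^{(-l)}$, by $r$.

We check \eqref{eq:hyp}. For $|x|\le1$ we have $|\tilde\beta-\beta^*+rx|\le2r\le1$. Lemma \ref{lem:moments}(a) and (b) give
\[
|\Phi(x)|\le|(\Id-M/\Lambda)x|+\frac{|\tilde\beta-\beta^*|}r+\frac{4C_1r}\Lambda\le(1-5\delta)+\delta+\delta=1-3\delta .
\]
For $|x|<3$ we have $|\tilde\beta+rx|\le L+2$. Lemma \ref{lem:moments}(c) and independence within a block give
\[
E|y^\top(\tilde f_l-\Phi)(x)|^2\le\frac C{s\tau}=\frac{2Cm}N\qquad(|y|\le1).
\]
So the second condition holds with $\sigma^2$ equal to a constant multiple of $1/N$. The third condition then holds for small $c_0$, because $p+2K+2\le5c_0N$.

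The fixed point $x_\Phi$ is real and satisfies $F(\tilde\beta+rx_\Phi)=0$. By Lemma \ref{lem:moments}(b), $\tilde\beta+rx_\Phi=\beta^*$. Therefore $\Id-D\Phi(x_\Phi)=M/\Lambda$, and $r\ell_l=c^\top M^{-1}\bar\psi_l(\beta^*)$. Also $(1-\delta)^K\le1/(nT)\le1/N$.

For a working model $\nu$, write $\phi_i(\nu)=c^\top M^{-1}\psi_i(\beta^*,\nu)$. Let $\bar\phi(\nu)$ be its average over the second half, and let $s_\phi(\nu)^2$ be $1/m$ times the sample variance of its $m$ block averages. Theorem \ref{thm:fixed} now states that, conditionally on the first half and on $\cE_1$,
\begin{equation}\label{eq:fold}
\|c^\top(\hat\beta^{(1)}-\beta^*)-\bar\phi(\hat\mu)\|_2+\|(c^\top\hat W^{(1)}c)^{1/2}-s_\phi(\hat\mu)\|_2\le C\sqrt p/N .
\end{equation}
Moreover $\|\bar\phi(\hat\mu)\|_2^2\le C/N$, by \eqref{eq:unbiased} and Lemma \ref{lem:moments}(c). The same bounds hold with the halves exchanged, on an event $\cE_2$. Averaging proves (i) with $\cE=\cE_1\cap\cE_2$.

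For (ii), put $\sigma_c^2=c^\top\Sigma(\mu)c=E\phi_i(\mu)^2$. By hypothesis and Lemma \ref{lem:moments}(c), $\sigma_c^2/n$ is of exact order $1/N$, and $\|\phi_i(\mu)\|_4/\sigma_c$ is bounded. The right side of \eqref{eq:fold} is $o(N^{-1/2})$. Given the first half, the differences $\phi_i(\hat\mu)-\phi_i(\mu)$ over the second half are independent and centered, with variance at most $Cd(\hat\mu,\mu)/\tau$ by Lemma \ref{lem:moments}(d). Since the sample standard deviation is a seminorm,
\[
\bar\phi(\hat\mu)-\bar\phi(\mu)=o_P(N^{-1/2}),\qquad s_\phi(\hat\mu)-s_\phi(\mu)=o_P(N^{-1/2}).
\]
Combining the two halves gives $c^\top(\hat\beta-\beta^*)=\PP_n\phi(\mu)+o_P(N^{-1/2})$, and Lyapunov's theorem gives the normal limit.

The block averages of $\phi_i(\mu)$ are independent, with variance $\sigma_c^2/s$ and bounded kurtosis. Their number $m$ tends to infinity. By Chebyshev's inequality, $s_\phi(\mu)^2=\{1+o_P(1)\}\sigma_c^2/(ms)$, where $ms=n/2$. With \eqref{eq:fold} this gives $c^\top\hat W^{(j)}c=\{2+o_P(1)\}\sigma_c^2/n$ for $j=1,2$, and so $nc^\top\hat Vc/\sigma_c^2\to1$ in probability.
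\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We embed the estimation of the squared norm of a Gaussian mean into an MRT, and then use the mixture method of \citet{ingster2003}. Put $d=p-1$.

\emph{A family of trials.} Let $|a|\le1/2$, and let $\theta\in\RR^d$ with $|\theta|\le1$. Divide the time points into $\tau$ consecutive segments of equal length. For each segment, independently, draw $Z\in\{0,1\}$ with $P(Z=1)=(1+a)/2$, and then $\xi\sim\cN(Z\theta,\Id_d)$. At each time $t$ in the segment, let $S_t=(1,\xi^\top)^\top$, and let the potential outcome be $\indic(a_t=Z)$ when treatment $a_t$ is given. Treatments are independent fair coins, and nothing else is recorded. Call this distribution $P_{a,\theta}$.

The relative risk in \eqref{eq:model} is $P(Z=1\mid\xi)/P(Z=0\mid\xi)$. So the model holds, with
\[
\beta_1^*=\log\frac{1+a}{1-a}-\frac{|\theta|^2}2,\qquad(\beta_2^*,\ldots,\beta_p^*)^\top=\theta .
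\]
Assumption \ref{as:causal} holds by construction. We have $w_t=1$ and $u_t=A_tZ/2$, so
\[
M(0)=\frac{1+a}8E(S_tS_t^\top\mid Z=1)\succeq\frac1{48}\Id .
\]
The remaining parts of Assumption \ref{as:moments} clearly hold with an absolute constant. The average in Assumption \ref{as:dep} is an average of $\tau$ independent centered variables, each with $L^4$ norm at most $2\max_t\|h_t(D_t)\|_4$, so that assumption holds for $L\ge3$. Thus $P_{a,\theta}\in\mathcal P$.

Since $E(Ze^{-S_t^\top\beta^*}\mid\xi)=E(1-Z\mid\xi)$, we have $M=(1-a)\Id/8$. Write $Z_t$ for the value of $Z$ in the segment that contains $t$. Then $(2A_t-1)(2Y_{t,1}-1)=2Z_t-1$, so $Z_t$ is a function of the data, and
\begin{equation}\label{eq:phi}
\varphi_P=\frac1{1-a}\Big\{\varphi_0+\frac4T\sum_tA_tZ_t(e^{-S_t^\top\beta^*}-1)\Big\},\qquad\varphi_0=\frac2T\sum_t(2Z_t-1).
\end{equation}

\emph{The likelihood ratio.} The sample is equivalent to $N$ independent pairs $(Z,\xi)$ together with independent coins. Let $\bar P$ be the law of the sample when $\theta$ is first drawn uniformly from $\{\pm\rho/\sqrt d\}^d$, so that $|\theta|=\rho$. Let $\mathcal L$ be its likelihood ratio with respect to the sample law under $P_{0,0}$, and let $E_0$ be the expectation under that law. With $\theta'$ an independent copy of $\theta$,
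\begin{align}
E_0\mathcal L^2&=E\Big\{\frac{(1-a)^2+(1+a)^2e^{\theta^\top\theta'}}2\Big\}^N=(1+a^2)^NE\cosh^d(B\rho^2/d)\nonumber\\
&\le e^{Na^2}E\exp\{B^2\rho^4/(2d)\},\label{eq:chi}
\end{align}
where $B$ is binomial with $N$ trials and success probability $(1+a)^2/\{2(1+a^2)\}$.

\emph{Part (i).} Take $a=0$ and $\rho^2=\min(1,\sqrt d/N)$. By \eqref{eq:chi}, $E_0\mathcal L^2\le e^{1/2}$. The total variation distance between the two sample laws is then at most $(e^{1/2}-1)^{1/2}/2<1/2$. The value of $\beta_1^*$ is $0$ under one law and $-\rho^2/2$ under the other. So the two probabilities of the event $|\check\beta_1-\beta_1^*|\ge\rho^2/4$ add up to more than $1/2$. This proves (i), with the supremum restricted to $P_{0,0}$ and the components of the mixture.

\emph{Part (ii).} Use the same distributions, for which now $\rho^2=\sqrt d/N$. By \eqref{eq:phi}, $\PP_n(\varphi_P-\varphi_0)$ is an average of $N$ independent centered terms, one for each segment. Each has second moment at most
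\[
16E\{Z(e^{-S_t^\top\beta^*}-1)^2\}=8(e^{|\theta|^2}-1)\le16\rho^2 .
\]
Hence $\|\PP_n(\varphi_P-\varphi_0)\|_2\le4d^{1/4}/N=o(\sqrt p/N)$. Now apply the proof of part (i) to the estimator $\check\beta_1-\PP_n\varphi_0$.

\emph{Part (iii).} Take $a=-\tanh(2/\sqrt N)$ and $\rho^2=4\kappa/\sqrt N$, and put $h=4+2\kappa$. Then $\beta_1^*=-h/\sqrt N$ for every component of the mixture. In \eqref{eq:chi}, $Na^2\to4$, and $B^2\rho^4/(2d)$ is bounded and tends to $2\kappa$ in probability. So $\limsup E_0\mathcal L^2\le e^h$.

By \eqref{eq:phi}, $\varphi_P$ is an average of $\tau$ independent, identically distributed centered terms, each of which differs from $2(2Z-1)$ by $o(1)$ in $L^2$. Hence $\tau\|\varphi_P\|_2^2\to4$, uniformly over $P_{0,0}$ and the components of the mixture. The assumed convergence holds along every sequence of components, and so it holds uniformly over them. Therefore $\sqrt N\check\beta_1$ converges in distribution to $\nu_0=\cN(0,4\omega)$ under $P_{0,0}$ and to $\nu_1=\cN(-h,4\omega)$ under $\bar P$.

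For bounded continuous $g$, apply the Cauchy--Schwarz inequality to $E_0\{\mathcal Lg(\sqrt N\check\beta_1)\}$ and pass to the limit. This gives
\[
\Big(\int g\,d\nu_1\Big)^2\le e^h\int g^2\,d\nu_0 .
\]
The inequality excludes $\omega=0$. For $\omega>0$, take $g=\min(d\nu_1/d\nu_0,j)$ and let $j\to\infty$. We obtain $\exp\{h^2/(4\omega)\}\le e^h$, that is, $\omega\ge h/4=1+\kappa/2$. \qed

\end{document}
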